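# A sharp divergence threshold for smooth backfitting with ordinary smooth measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deconvolution kernels take negative values, so the criterion that smooth backfitting minimizes in an errors-in-variables additive model need not be convex. We determine when this makes the algorithm fail. Suppose that the covariates have a continuous positive density on a cube, and that the measurement errors are i.i.d. with a known characteristic function that is asymptotic to a multiple of $t^{-\beta}$. Consider a common, polynomially small bandwidth $h$ with $nh^{1+2\beta}/\log n\to\infty$, and a class of kernels that contains the one of Han and Park (2018). The estimated projection operators are consistent if and only if $nh^{1+4\beta}\to\infty$. With probability tending to one, the centered backfitting iteration converges if the limit of $nh^{1+4\beta}$ exceeds a critical constant. If the limit is below that constant and the regression noise has no atoms, the iteration started at zero diverges exponentially. We characterize the constant by a nonlinear integral equation. At the univariate optimal bandwidth, Laplace errors are exactly the critical case. For $3/2<\beta\le2$, twice continuously differentiable components, continuously differentiable marginal densities and a new boundary kernel, we also find the limiting integrated squared error on the convergent side. For Laplace errors the univariate rate $n^{-2/9}$ is attained, with a variance inflated by a random matrix effect.

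*Key words and phrases.* Additive model, deconvolution, smooth backfitting, phase transition, Dyson equation.

## 1. Introduction

Consider the additive model

$$Y=f_0+f_1(X_1)+\cdots+f_d(X_d)+\varepsilon,\qquad \mathbb E(\varepsilon\mid\mathbf X)=0,\quad \mathbb Ef_j(X_j)=0, \tag{1.1}$$

where $d\ge2$ is fixed and the covariates are observed only through $Z_j=X_j+U_j$. Smooth backfitting (SBF), due to [16], fits an additive model by minimizing a smoothed least squares criterion over one component at a time. Han and Park [10] adapted it to contaminated covariates by means of a deconvolution kernel. For errors of smoothness $\beta$ and bandwidth $h$, their sufficient condition for consistency of the estimated projection operators, and hence for convergence of the iteration, is

$$nh^{2+4\beta}/\log n\to\infty. \tag{1.2}$$

Without measurement errors the criterion is an integrated square, and so is convex for every sample. With a deconvolution kernel the square is integrated against a signed measure. We ask whether the algorithm can then actually diverge and, if so, at which bandwidth it starts to. The question concerns natural bandwidths. The choice $h\asymp n^{-1/(5+2\beta)}$, which is optimal for a twice differentiable function of one covariate [8], violates (1.2) as soon as $\beta\ge3/2$.

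To see what to expect, think of the error of an estimated projection operator as a square matrix of order $h^{-1}$ whose entries have variance of order $n^{-1}h^{-4\beta}$. Condition (1.2) makes its Frobenius norm small. The iteration responds to its operator norm, whose square should be of order

$$\gamma_n=\frac1{nh^{1+4\beta}}.$$

When $\gamma_n$ does not vanish, this error is not a small perturbation, and one needs the exact position of the edge of its spectrum. The entries are dependent, their variances vary with location and frequency, and the few rows near the boundary of the support cannot be neglected.

In this paper we find the edge. Under the conditions of Section 2 there is a constant $\gamma^*\in(0,\infty)$ such that, if $\gamma_n\to\gamma$, the norm of the error tends to $\sqrt{\gamma/\gamma^*}$ (Theorem 3.2). This replaces (1.2) by a necessary and sufficient condition. The iteration is stable for $\gamma<\gamma^*$ and exponentially unstable for $\gamma>\gamma^*$ (Theorem 3.3). At $h=cn^{-1/(5+2\beta)}$ it is therefore stable for $\beta<2$ and unstable for $\beta>2$. For $\beta=2$, which includes Laplace errors, the outcome depends on $c$.

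The error in the operators has a statistical effect even when the algorithm converges. For $3/2<\beta\le2$, smooth components and marginal densities, and a boundary kernel that reproduces linear functions, Theorem 3.5 gives the limit of the normalized integrated squared error. For Laplace errors the $L^2$ rate is $n^{-2/9}$, and the usual first-order expansion of SBF underestimates the constant. For comparison, the uniform interior rate given in [10] for these errors is $n^{-1/6}\sqrt{\log n}$, at a larger bandwidth for which $\gamma_n\to0$.

The approach of [10] has been extended to partially linear and varying coefficient models in [13] and [9]. A series method for one contaminated covariate is studied in [7], and asymptotically vanishing errors in [11]. We know of no earlier divergence result or necessary bandwidth condition for deconvolution SBF. In high-dimensional linear regression it is well known that correcting for measurement error can destroy convexity [15]. The view of backfitting as a Gauss–Seidel method is from [6], and the link between that method and positive definiteness is classical [17]. Our probabilistic tool is the sharp matrix concentration theory of [2, 3, 5], with Lehner's formula [14]. The equation to which we reduce that formula is a quadratic vector equation in the sense of [1], with extra constraints at the boundary.

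## 2. Methodology

We observe i.i.d. copies $(\mathbf Z^i,Y^i)$, $1\le i\le n$, of $(\mathbf Z,Y)$, where $\mathbb EY^2<\infty$ and $\mathbf U$ is independent of $(\mathbf X,Y)$. We assume the following throughout.

**(A1)** $\mathbf X$ takes values in $[0,1]^d$ and has a continuous positive density $p$ there.

**(A2)** The $U_j$ are i.i.d. with $P(|U_1|<1)>0$. Their characteristic function $\phi_U$ is known and has no zeros, and $t^\beta\phi_U(t)\to c_\beta\in\mathbb C\setminus\{0\}$ as $t\to+\infty$, for some $\beta>0$.

**(A3)** $h=O(n^{-c})$ for some $c>0$, and $nh^{1+2\beta}/\log n\to\infty$.

Laplace, gamma and symmetrized gamma laws satisfy (A2). The last condition in (A3) is the usual one for uniform consistency of a univariate deconvolution estimator.

Let $p_j,p_{jk}$ be the marginal densities of $\mathbf X$, and $q_j,q_{jk}$ those of $\mathbf Z$. Since $\phi_U(t)\to0$, the errors have no atoms. By dominated convergence, $q_j$ and $q_{jk}$ therefore belong to $C_0$, the continuous functions vanishing at infinity. We write $[z]$ for the point of $[0,1]$ nearest to $z$.

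### 2.1. A class of deconvolution kernels

Put $\phi_\psi(\xi)=\int e^{i\xi u}\psi(u)\,du$. The deconvolution operator [18]

$$D\psi(z)=\frac1{2\pi}\int e^{-i\xi z}\frac{\phi_\psi(\xi)}{\phi_U(-\xi)}\,d\xi$$

satisfies $\mathbb ED\psi(u+U_j)=\psi(u)$. Fix $\chi\in C_c^\infty(\mathbb R)$, symmetric about $1/2$ and equal to one on a neighborhood of $[0,1]$. Given a profile $\kappa$ on $[0,\infty)\times\mathbb R$, define

$$\kappa_h(x,u)=h^{-1}\kappa(x/h,u/h)\chi(u)\quad(0\le x\le\tfrac12),\qquad \kappa_h(x,u)=\kappa_h(1-x,1-u)\quad(\tfrac12<x\le1).$$

The deconvolution kernel is $\kappa_h^\star(x,\cdot)=D\kappa_h(x,\cdot)$. We require the following for some $A>0$.

**(K1)** $\kappa$ is continuous, vanishes for $t\ge s+A$, and satisfies $\kappa(s,t)=L(s-t)$ for $s\ge A$. Here $L$ is even, $\int L=1$, and $(1+|\xi|)^{\beta+1}\phi_L(\xi)$ is bounded and integrable. Also, $\mu(s)=\int_0^\infty\kappa(s,t)\,dt>0$ for all $s\geq 0$.

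**(K2)** The Fourier transform $\phi_h(s,\xi)$ of $t\mapsto\kappa(s,t)\chi(ht)$ has a limit $\phi(s,\xi)$ as $h\to0$, for $\xi\ne0$. There is $\Phi\in L^1\cap L^2$ such that, for small $h$ and distinct $s,s'\in[0,A]$,

$$(h+|\xi|)^\beta\Big\{|\phi_h(s,\xi)|+\frac{|\phi_h(s,\xi)-\phi_h(s',\xi)|}{|s-s'|}\Big\}\le\Phi(\xi).$$

**EXAMPLE 2.1.** Let $K$ be a symmetric Lipschitz density supported on $[-1,1]$, with $(1+|\xi|)^\beta\phi_K(\xi)$ bounded and integrable. These properties follow from the assumptions of [10]. With $\bar K(v)=\int_{-\infty}^vK$, the profile

$$\kappa(s,t)=\int_0^\infty\frac{K(s-v)K(t-v)}{\bar K(v)}\,dv$$

gives exactly the kernel (2.11) of [10]. Conditions (K1) and (K2) hold with $A=2$, $L=K*K$, $\mu=\bar K$ and $\Phi=C(1+|\xi|)^\beta|\phi_K|$.

**EXAMPLE 2.2.** Let $\beta>3/2$. Take an even smooth $L$ supported on $[-1,1]$ with $\int L=1$ and $\int t^2L(t)\,dt=0$. For $i,l\in\{0,1\}$, choose $\omega_l\in C_c^\infty(0,1)$ with $\int s^i\omega_l(s)\,ds=\mathbb 1\{i=l\}$. Put $\vartheta_i(t)=\int_{-\infty}^0s^iL(s-t)\,ds$ and $J_{il}=\int_0^\infty t^l\vartheta_i(t)\,dt$, and set

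$$\kappa(s,t)=L(s-t)+\sum_i\{\omega_i(s)\vartheta_i(t)+\vartheta_i(s)\omega_i(t)\}-\sum_{i,l}J_{il}\,\omega_i(s)\omega_l(t).$$

Since $J_{01}-J_{10}=\int_0^\infty u^2L(u)\,du=0$, direct integration gives, for $i=0,1$,

$$\int_0^\infty t^i\kappa(s,t)\,dt=s^i\quad(s\ge0),\qquad\int_0^\infty s^i\kappa(s,t)\,ds=t^i\quad(t\in\mathbb R). \tag{2.1}$$

Thus (K1) holds with $A=1$ and $\mu\equiv1$.

For (K2), only the functions $\psi_h(t)=\vartheta_i(t)\chi(ht)$ need attention. We have $\vartheta_i(t)=t^i$ for $t\le-1$ and $\vartheta_i(t)=0$ for $t\ge1$. Hence $\psi_h''=\vartheta_i''+h^{2-i}\chi_i(h\,\cdot)$ with $\vartheta_i'',\chi_i\in C_c^\infty$, and

$$-\xi^2\phi_{\psi_h}(\xi)=\phi_{\vartheta_i''}(\xi)+h^{1-i}\phi_{\chi_i}(\xi/h).$$

This converges for $\xi\ne0$. Since also $|\phi_{\psi_h}|\le Ch^{-2}$, we get $(h+|\xi|)^2|\phi_{\psi_h}(\xi)|\le C_M(1+|\xi|)^{-M}$ for every $M$. We may take $\Phi=C(1+|\xi|^{\beta-2})(1+|\xi|)^{-M}$ with $M$ large.

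### 2.2. The backfitting iteration

As in [10], define

$$\hat p_j(x)=\frac1n\sum_i\kappa_h^\star(x,Z_j^i),\qquad \hat p_{jk}(x,y)=\frac1n\sum_i\kappa_h^\star(x,Z_j^i)\kappa_h^\star(y,Z_k^i),$$

$$\hat m_j(x)=\frac{\sum_i\kappa_h^\star(x,Z_j^i)Y^i}{n\hat p_j(x)},\qquad \hat\pi_{jk}g(x)=\int_0^1g(y)\frac{\hat p_{jk}(x,y)}{\hat p_j(x)}\,dy.$$

Let $\pi_{jk}$ be the population version of $\hat\pi_{jk}$. We work on the event that the $\hat p_j$ are bounded away from zero, whose probability tends to one by (4.2) below. Call $(g_1,\dots,g_d)$ *centered* if $\int g_j\hat p_j=0$ for all $j$. The SBF criterion on centered tuples is

$$\hat S(g)=\sum_j\int g_j^2\hat p_j+\sum_{j\ne k}\iint g_j(x)g_k(y)\hat p_{jk}(x,y)\,dx\,dy-2\sum_j\int g_j\hat m_j\hat p_j .$$

Cyclic minimization from a centered starting value gives

$$\hat f_j^{[r]}=\hat{\mathcal C}_j\Big(\hat m_j-\sum_{k<j}\hat\pi_{jk}\hat f_k^{[r]}-\sum_{k>j}\hat\pi_{jk}\hat f_k^{[r-1]}\Big),\qquad \hat{\mathcal C}_jg=g-\frac{\int g\hat p_j}{\int\hat p_j}. \tag{2.2}$$

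This is the iteration (2.20) of [10], with their constraints (2.17) imposed at each step. The centering would be automatic if $\int_0^1\kappa_h^\star(x,z)\,dx=1$ for all $z$, as asserted in Theorem 2.1 of [10]. That integral tends to zero as $|z|\to\infty$, however, by the Riemann–Lebesgue lemma. We therefore center explicitly and do not use that identity.

Let $\mathcal H=(L^2[0,1])^d$, complexified when necessary. Let $\hat R$ be the operator on $\mathcal H$ with zero diagonal blocks and off-diagonal kernels $\hat p_{jk}(x,y)/\{\hat p_j(x)\hat p_k(y)\}^{1/2}$. Let $\hat P$ project the $j$th component onto the orthogonal complement of $\hat p_j^{1/2}$, for each $j$. Write

$$\hat Q=I+\hat P\hat R\hat P=I+\hat J+\hat J^*,$$

with $\hat J$ strictly lower block triangular. For $g^{[r]}=(\hat p_j^{1/2}\hat f_j^{[r]})_j$ and $\hat y=(\hat p_j^{1/2}\hat m_j)_j$, the iteration (2.2) reads

$$g^{[r]}=\hat Tg^{[r-1]}+(I+\hat J)^{-1}\hat P\hat y,\qquad \hat T=-(I+\hat J)^{-1}\hat J^*. \tag{2.3}$$

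This is the Gauss–Seidel method for $\hat Qg=\hat P\hat y$.

Let $R,P,Q$ be the population versions, and let $\lambda_{\min},\lambda_{\max}$ denote the ends of a spectrum. Comparison with the uniform law gives $\operatorname{Var}\sum_jg_j(X_j)\ge(\min p/\max p)\sum_j\operatorname{Var}g_j(X_j)$. Hence $\lambda_0:=\lambda_{\min}(Q)>0$.

## 3. Theoretical properties

Conditions (A1)–(A3), (K1) and (K2) are in force in this section.

### 3.1. The critical constant

The interior kernel enters through

$$\sigma(\xi)=\frac{|\xi|^{2\beta}\phi_L(\xi)^2}{|c_\beta|^2},\qquad\bar\sigma=\max\sigma,\qquad\Psi(v)=\frac1{2\pi}\int\frac{\sigma(\xi)}{1-v\sigma(\xi)}\,d\xi\quad(0\le v<1/\bar\sigma).$$

The boundary correction enters through the single number

$$b=\sup_\psi\frac1{2\pi|c_\beta|^2}\int|\xi|^{2\beta}\Big|\int_0^\infty\psi(s)\phi(s,\xi)\,ds\Big|^2d\xi\ \in[\bar\sigma,\infty),$$

where $\psi$ ranges over compactly supported functions with $\int_0^\infty\psi^2\mu=1$. For continuous $v\ge0$, put

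$$N(v)=\max\Big\{\bar\sigma\max_{[0,1]}v,\ bv(0),\ bv(1)\Big\},$$

and for a tuple put $N(v)=\max_jN(v_j)$. When $N(v)<1$, define

$$(\Gamma v)_j(z)=\sum_{k\ne j}\int_0^1w_{jk}(z,y)\Psi(v_k(y))\,dy,\qquad w_{jk}(z,y)=\frac{q_{jk}(z,y)}{p_j([z])p_k([y])}.$$

The critical constant is

$$\gamma^*=\sup\{\gamma\ge0:\ \gamma\Gamma v\le v\text{ on }[0,1]\text{ for some continuous }v\ge0\text{ with }N(v)<1\}. \tag{3.1}$$

It can be computed from the recursion

$$v^{(0)}=0,\qquad v^{(r+1)}=\gamma\Gamma v^{(r)}. \tag{3.2}$$

**PROPOSITION 3.1.** *If $\gamma<\gamma^*$, then $v^{(r)}$ increases uniformly to a solution $v^\gamma$ of $v=\gamma\Gamma v$ with $N(v^\gamma)<1$. Conversely, $\sup_rN(v^{(r)})<1$ implies $\gamma\le\gamma^*$. Moreover,*

$$0<\frac1{4N(\Gamma0)}\le\gamma^*\le\frac1{N(\Gamma0)}<\infty.$$

*If all the $p_{jk}$, $j\neq k$, coincide, then $\gamma^*=\gamma_2^*/(d-1)$, where $\gamma_2^*$ is the constant for two covariates.*

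**PROOF.** The map $\Gamma$ is monotone, so the $v^{(r)}$ increase and lie below any $v$ as in (3.1). If $\sup_rN(v^{(r)})<1$, then $\Psi(v_k^{(r)})$ converges boundedly on $[0,1]$, so $v^{(r+1)}$ converges uniformly to a fixed point. This proves the first two claims.

We have $N(\Gamma0)>0$ because $P(\mathbf Z\in[0,1]^d)>0$. The upper bound follows from $v\ge\gamma\Gamma0$. For the lower bound, $v=\Gamma0/\{2N(\Gamma0)\}$ has $N(v)=1/2$, so $\Gamma v\le2\Gamma0=4N(\Gamma0)v$. If the $p_{jk}$ coincide, then $v_j^{(r)}$ does not depend on $j$, and (3.2) depends on $(\gamma,d)$ only through $(d-1)\gamma$. □

### 3.2. Projection operators and convergence of the iteration

**THEOREM 3.2.** *If $\gamma_n\to\gamma\in[0,\infty]$, then, in probability,*

$$\|\hat R-R\|\to\sqrt{\gamma/\gamma^*},\qquad\lambda_{\min}(\hat Q)\to\min\big\{\lambda_0,\ 1-\sqrt{\gamma/\gamma^*}\big\}.$$

*In particular, $\max_{j\ne k}\|\hat\pi_{jk}-\pi_{jk}\|=o_p(1)$ in the operator norm of $L^2[0,1]$ if and only if $nh^{1+4\beta}\to\infty$.*

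**THEOREM 3.3.** *Let $\gamma_n\to\gamma\in[0,\infty]$.*

(i) *If $\gamma<\gamma^*$, there are constants $C$ and $\varrho<1$ such that, with probability tending to one, $\hat S$ has a unique centered minimizer $\hat f$ and*
$$\|\hat f^{[r]}-\hat f\|\le C\varrho^r\|\hat f^{[0]}-\hat f\|$$
*for all $r$ and all centered starting values.*

(ii) *If $\gamma>\gamma^*$, then, with probability tending to one, $\hat S$ is unbounded below and $\hat T$ has spectral radius greater than one. Suppose further that the conditional law of $\varepsilon$ given $\mathbf X$ has no atoms, and that $\hat f^{[0]}$ depends only on the $\mathbf Z^i$, for example $\hat f^{[0]}=0$. Then*
$$P\Big(\liminf_{r\to\infty}\|\hat f^{[r]}\|^{1/r}>1\Big)\to1 .$$

(iii) *If $d=2$, the spectral radius of $\hat T$ tends in probability to $\max\{\rho^2,\gamma/\gamma^*\}$, where $\rho$ is the maximal correlation of $X_1$ and $X_2$.*

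In (iii) the noise does not move the population eigenvalue $\rho^2$, unlike in high-dimensional canonical correlation analysis [4]. The reason is that $\sigma(0)=0$, so the noise is asymptotically orthogonal to every fixed function.

**COROLLARY 3.4.** *Let $h=cn^{-1/(5+2\beta)}$. Part* (i) *of Theorem 3.3 applies if $\beta<2$, and part* (ii) *if $\beta>2$. If $\beta=2$, part* (i) *applies for $c>(\gamma^*)^{-1/9}$ and part* (ii) *for $c<(\gamma^*)^{-1/9}$.*

Indeed, $\gamma_n=c^{-5-2\beta}h^{4-2\beta}$ here. For Laplace errors and exchangeable covariates with a given bivariate law, Proposition 3.1 shows that the critical value of $c$ is proportional to $(d-1)^{1/9}$. A fixed $c$ therefore fails for large $n$ once $d$ exceeds a finite number, even if the covariates are independent.

### 3.3. The error in the convergent phase

For $f_k\in C^2[0,1]$, let $\bar f_k$ be its extension to $\mathbb R$ by the tangent lines at the endpoints. Then $\chi\bar f_k$ lies in the Sobolev space $H^2(\mathbb R)$, which $D$ maps boundedly into $L^2(\mathbb R)$ when $\beta\le2$. Define

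$$\eta_j=Y-f_0-f_j([Z_j])-\sum_{k\ne j}D(\chi\bar f_k)(Z_k),\qquad\tau_j(z)=\mathbb E(\eta_j^2\mid Z_j=z)\frac{q_j(z)}{p_j([z])},$$

$$\Lambda(\gamma)=\sum_{j=1}^d\int_0^1\tau_j(x)\Psi(v_j^\gamma(x))\,dx,\qquad0\le\gamma<\gamma^*.$$

**THEOREM 3.5.** *Let $3/2<\beta\le2$, $f_j\in C^2[0,1]$ and $p_j\in C^1[0,1]$, and use the kernel of Example 2.2. Suppose that $nh^{5+2\beta}=O(1)$ and $\gamma_n\to\gamma<\gamma^*$. Then $\Lambda$ is differentiable on $(0,\gamma^*)$ and, in probability,*

$$nh^{1+2\beta}\sum_{j=1}^d\int_0^1(\hat f_j-f_j)^2p_j\ \to\ \Lambda(\gamma)+2\gamma\Lambda'(\gamma),$$

*where the last term is read as zero if $\gamma=0$.*

No bias term appears, because $L$ has vanishing second moment and the $f_j$ are fixed. Replacing the estimated operators by their population versions, as in the usual SBF expansion, would give the limit $\Lambda(0)$.

For Laplace errors and $h=cn^{-1/9}$ with $c>(\gamma^*)^{-1/9}$, the theorem gives $\|\hat f_j-f_j\|_2=O_p(n^{-2/9})$. In this case $\gamma=c^{-9}>0$ and $w_{jk}>0$, so $v^\gamma>0$. Since $\Lambda$ is nondecreasing, the true limit is strictly larger than $\Lambda(0)$ whenever $\Lambda(0)>0$.

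## 4. Proofs of theorems

We start with bounds on the kernel, two lemmas and the concentration result that we use. Put $m_h(\xi)=h^\beta/\phi_U(-\xi/h)$. By (A2), $|m_h(\xi)|\le C(h+|\xi|)^\beta$, and $m_h$ converges locally uniformly to a function $m$ with $|m(\xi)|=|\xi|^\beta/|c_\beta|$.

After rescaling by $h$, the function $h^{1+\beta}\kappa_h^\star(x,\cdot)$ has Fourier transform $m_h\phi_L$ for $x\in[Ah,1-Ah]$, up to translation. At distance $hs\le Ah$ from the left or right endpoint, its transform is $m_h(\pm\xi)\phi_h(s,\xi)$, up to reflection. Hence (K1) and (K2) give, uniformly,

$$|\kappa_h^\star|\le Ch^{-1-\beta},\qquad\int_0^1\kappa_h^\star(x,z)^2dx+\int\kappa_h^\star(x,z)^2dz\le Ch^{-1-2\beta}, \tag{4.1}$$

and $\kappa_h^\star$ is Lipschitz in $x$ with constant $Ch^{-2-\beta}$. On $[0,1]^2$ we also have $|\kappa_h(x,u)|\le Ch^{-1}\mathbb 1\{|x-u|\le Ah\}$.

Let $\bar p_j=\mathbb E\hat p_j$ and $\mu_h(x)=\mu(\min(x,1-x)/h)$. Bernstein's inequality on a polynomial grid, (A3) and the continuity of $p_j$ yield

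$$\|\hat p_j-\bar p_j\|_\infty=o_p(1),\qquad\|\bar p_j-\mu_hp_j\|_\infty=o(1). \tag{4.2}$$

Let $a_j(z)=\bar p_j^{-1/2}\kappa_h^\star(\cdot,z)\in L^2[0,1]$, so that $\|a_j(z)\|^2\le Ch^{-1-2\beta}$. We identify functions with multiplication operators. Define $F_j:L^2(\mathbb R)\to L^2[0,1]$ and $B_j(u)$ by

$$F_j\psi=h^\beta\int a_j(z)p_j([z])^{1/2}\psi(z)\,dz,\qquad B_j(u)=F_juF_j^*=h^{2\beta}\int u(z)p_j([z])\,a_j(z)\otimes a_j(z)\,dz.$$

Put $\|F\|_h=\|F\|+h^{1/2}\|F\|_{\rm HS}$, and let $\mathcal U$ be the bounded uniformly continuous functions on $\mathbb R$. Part (d) below is a trace formula of Kac–Murdock–Szegő type [12].

**LEMMA 4.1.** *As $h\to0$, the following hold.*

(a) *$\|F_j\|_h=O(1)$, and $F_j$ and $F_j^*$ tend to zero strongly.*

(b) *$\|uF_j-F_ju\|_h\to0$ for $u\in\mathcal U$.*

(c) *$\|B_j(v)\|\to N(v)$ for $0\le v\in\mathcal U$.*

(d) *If also $N(v)<1$, then*
$$h\operatorname{tr}\big[(I-B_j(v))^{-1}B_j(u)\big]\to\int_0^1u\,\Psi(v)$$
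*for each $u\in L^1(\mathbb R)$, and uniformly for $u$ in compact subsets of $C_0(\mathbb R)$.*

**PROOF.** To a triple $(\ell,\ell_+,\ell_-)$, with $\ell$ defined on $\mathbb R$ and $\ell_\pm$ on $[0,A]\times\mathbb R$, associate the operator with kernel

$$\frac1h\ell_+\Big(\frac xh,\frac zh\Big),\qquad\frac1h\ell\Big(\frac{z-x}h\Big),\qquad\frac1h\ell_-\Big(\frac{1-x}h,\frac{1-z}h\Big)$$

for $x<Ah$, $Ah\le x\le1-Ah$ and $x>1-Ah$, respectively. Its norm $\|\cdot\|_h$ is at most a constant times

$$\|\phi_\ell\|_\infty+\|\ell\|_2+\|\ell_+\|_2+\|\ell_-\|_2. \tag{4.3}$$

Let $F$ correspond to the triple with $\phi_\ell=m\phi_L$ in which $\ell_\pm(s,\cdot)$ has transform $\mu(s)^{-1/2}m(\pm\xi)\phi(s,\xi)$. The kernel $h^\beta\mu_h(x)^{-1/2}\kappa_h^\star(x,z)$ corresponds to an $h$-dependent triple. By (K1), (K2) and dominated convergence, this triple converges in the norm (4.3) to that of $F$.

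Continuous compactly supported triples are dense for (4.3). For such a triple, the commutator with $u\in\mathcal U$ has kernel bounded by $o(h^{-1})\mathbb 1\{|x-z|\le Ch\}$. Schur's test and density give $\|uF-Fu\|_h\to0$. With $u=p_j([\cdot])^{1/2}$ and (4.2), it follows that $\|F_j-F\|_h\to0$. This proves (b) and the bound in (a).

The interior part of $F$ is a restriction of a Fourier multiplier with symbol $\phi_\ell(h\,\cdot)$, which tends to zero boundedly because $\phi_\ell(0)=0$. For compactly supported triples, the boundary parts have bounded norm and act between intervals of length $O(h)$. The strong convergence in (a) follows.

For (c), part (b) gives $\|B_j(v)\|=\|v^{1/2}F\|^2+o(1)$. Let $\mathcal I\subset[0,1]$ be a fixed short closed interval. After rescaling, the rows of $\mathbb 1_{\mathcal I}F$ exhaust those of convolution with $\ell$ if $\mathcal I\subset(0,1)$. If $\mathcal I$ contains an endpoint, they exhaust those of a half-line operator whose squared norm is $b$, by Plancherel's identity. So $\|\mathbb 1_{\mathcal I}F\|^2$ tends to $\bar\sigma$ in the first case and to $b$ in the second. This gives the lower bound in (c).

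For the upper bound, take finitely many $\theta_i\in\mathcal U$ with $\sum\theta_i^2=1$ whose supports meet $[0,1]$ in short intervals $\mathcal I_i$. By (b), uniformly in $\|\psi\|=1$,

$$\|v^{1/2}F\psi\|^2=\sum_i\|v^{1/2}\mathbb 1_{\mathcal I_i}F\theta_i\psi\|^2+o(1)\le\max_i\Big(\|\mathbb 1_{\mathcal I_i}F\|^2\max_{\mathcal I_i}v\Big)+o(1).$$

Refining the partition proves (c).

For (d), first let $u\in C_0$. By (b), for each integer $r\ge0$,

$$h\operatorname{tr}[B_j(v)^rB_j(u)]=h\operatorname{tr}[uv^r(FF^*)^{r+1}]+o(1)\to\int_0^1uv^r\cdot\frac1{2\pi}\int\sigma^{r+1}.$$

To see the limit, take a continuous compactly supported triple. The kernel of $(FF^*)^{r+1}$ on the diagonal equals $(2\pi h)^{-1}\int|\phi_\ell|^{2r+2}$ outside $O(h)$-neighborhoods of the endpoints, and is $O(h^{-1})$ inside them. The general case follows by density.

By (a) and (c), we may sum the Neumann series term by term. Finally, both sides of (d) are linear in $u$ and bounded by $C\min(\|u\|_\infty,\|u\|_1)$, by (a) and (4.1). This gives the uniformity and the extension to $L^1$. □

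From now on $a_j$ stands for $a_j(Z_j)$ when no argument is shown. Let $\Xi$ have blocks $\Xi_{jk}=\mathbb 1\{j\ne k\}\,a_j\otimes a_k$, and put

$$\bar R=\mathbb E\Xi,\qquad W=n^{-1/2}h^{1/2+2\beta}\sum_i(\Xi^i-\bar R),\qquad\mathcal S(G)=\mathbb E[WGW].$$

Let $\Delta$ multiply the $j$th component by $(\bar p_j/\hat p_j)^{1/2}$. Then

$$\hat R=\Delta(\bar R+\gamma_n^{1/2}W)\Delta,\qquad\|\Delta-I\|+\|\hat P-P\|+\|\bar R-R\|=o_p(1). \tag{4.4}$$

Here we used (4.2) and the fact that $\mathbb E\hat p_{jk}(x,y)=\mathbb E\kappa_h(x,X_j)\kappa_h(y,X_k)$ converges boundedly to $p_{jk}(x,y)$ on $(0,1)^2$.

For a tuple $v\ge0$ in $C_0$, write $B(v)=\operatorname{diag}(B_j(v_j))$. If $N(v)<1$, write $G(v)=(I-B(v))^{-1}$, which is uniformly bounded for small $h$.

**LEMMA 4.2.** *For such $v$ with $N(v)<1$, $\|\mathcal S(G(v))-B(\Gamma v)\|\to0$. The summands of $W$ have norm $O((nh)^{-1/2})$, and $\operatorname{Var}\operatorname{tr}(MW)\le Ch\|M\|_{\rm HS}^2$. For each fixed compact operator $M$, $\|MW\|=o_p(1)$.*

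**PROOF.** With $G=G(v)$, we have $\mathcal S(G)=h^{1+4\beta}\mathbb E[\Xi G\Xi]+o(1)$. The $j$th diagonal block of the first term is exactly $B_j(u_j)$, where

$$u_j(z)=\sum_{k\ne j}h\operatorname{tr}\big[G_kB_k(w_{jk}(z,\cdot))\big].$$

Since $w_{jk}\in C_0(\mathbb R^2)$, Lemma 4.1(d) shows that $u_j\to(\Gamma v)_j$ uniformly.

Let $\bar a_j=\mathbb E(a_j\mid\mathbf X)=\bar p_j^{-1/2}\kappa_h(\cdot,X_j)$. It satisfies $\mathbb E|\langle\psi,\bar a_j\rangle|^2\le C\|\psi\|^2$. By independence of the errors, the block $(j,l)$ with $j\ne l$ is

$$h^{1+4\beta}\sum_{k\ne j,l}\mathbb E\big[\langle a_k,G_ka_k\rangle\,\bar a_j\otimes\bar a_l\big],$$

which has norm $O(h^{2\beta})$. This proves the first claim.

The second claim follows from (4.1). The third follows from the boundedness of $w_{jk}$, which gives $h^{4\beta}\mathbb E|\langle a_j,M_{jk}a_k\rangle|^2\le C\|F_j^*M_{jk}F_k\|_{\rm HS}^2$. For fixed $\psi$, Lemma 4.1(a) gives $\mathbb E\|W\psi\|^2=\langle\psi,B(\Gamma0)\psi\rangle+o(1)\to0$. The last claim follows by finite-rank approximation once $\|W\|=O_p(1)$. That bound is contained in (4.5) below, whose proof uses only the first three claims. □

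The next statement combines Corollary 2.3, Theorem 2.4 and formula (1.6) of [3]. The latter two are due to [5] and [14], respectively.

**PROPOSITION 4.3.** *Let $\mathsf X=\mathsf A+\sum_{i\le n}\mathsf Z^i$ be self-adjoint matrices of order at most $n^C$, with $\mathsf A$ deterministic and the $\mathsf Z^i$ independent, self-adjoint and centered. Put $\mathsf S(G)=\sum_i\mathbb E[\mathsf Z^iG\mathsf Z^i]$. Suppose that $\|\mathsf S(I)\|=O(1)$ and that, for some $c>0$, both $\max_i\operatorname{ess\,sup}\|\mathsf Z^i\|$ and $\sup_{\|M\|_{\rm HS}\le1}\operatorname{Var}\operatorname{tr}(M\mathsf X)$ are $O(n^{-c})$. Then*

$$\lambda_{\max}(\mathsf X)=\inf_{G>0}\lambda_{\max}\big(G^{-1}+\mathsf A+\mathsf S(G)\big)+o_p(1).$$

The proposition also holds for operators on a Hilbert space that are supported on a deterministic subspace of polynomial dimension, with $G$ ranging over positive invertible operators. Both sides are then replaced by their positive parts. To see this for the infimum, compress $G$ to the subspace in one direction, and extend it by a large multiple of the identity in the other.

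We reduce to that case by averaging $a_j(z)$ over a polynomial number of equal cells. By the Lipschitz bound, this changes $a_j(z)$ by less than any prescribed power of $1/n$, uniformly in $z$. The random operators below then change by $o(1)$, and their maps $\mathsf S$ by $o(1)\|G\|$. We evaluate $\mathsf S$ only at uniformly bounded $G$ and otherwise use only its monotonicity, so we keep the same notation after averaging.

### 4.1. Proof of Theorem 3.2

We first show that

$$\lambda_{\max}(W)\to(\gamma^*)^{-1/2},\qquad\lambda_{\max}(-W)\to(\gamma^*)^{-1/2}\quad\text{in probability}. \tag{4.5}$$

By (A3), $h$ and $(nh)^{-1}$ are polynomially small, so Proposition 4.3 applies to $\pm W$. Both signs give the same infimum $\lambda_n$. Rescaling $G$ shows that, for any $\gamma>0$,

$$\gamma^{1/2}\lambda_n=\inf_{G>0}\lambda_{\max}(G^{-1}+\gamma\mathcal S(G)).$$

If $\gamma<\gamma^*$, take $G=G(v^\gamma)$. Lemma 4.2 gives $G^{-1}+\gamma\mathcal S(G)=I+o(1)$. Hence $\limsup\lambda_n\le(\gamma^*)^{-1/2}$.

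Conversely, suppose that $\gamma^{1/2}\lambda_n<1-2\epsilon$ along a subsequence, for some $\epsilon>0$. Choose $G_n>0$ with $G_n^{-1}+\gamma\mathcal S(G_n)\le(1-2\epsilon)I$. We claim that, for each $r$, the iterates (3.2) satisfy

$$N(v^{(r)})\le1-\epsilon,\qquad G_n\ge G(v^{(r)})\quad\text{for all large }n\text{ in the subsequence}.$$

This is clear for $r=0$. If it holds for $r$, monotonicity of $\mathcal S$ and Lemma 4.2 give, for large $n$,

$$0<G_n^{-1}\le(1-\epsilon)I-B(v^{(r+1)}).$$

Lemma 4.1(c) then gives $N(v^{(r+1)})\le1-\epsilon$, and inversion gives $G_n\ge G(v^{(r+1)})$. By the claim and Proposition 3.1, $\gamma\le\gamma^*$. Thus $\liminf\lambda_n\ge(\gamma^*)^{-1/2}$, which proves (4.5).

Now let $\gamma=\lim\gamma_n$. From (4.4), (4.5) and Lemma 4.2 with $M=I-P$,

$$\hat R=R+\gamma_n^{1/2}W+o_p(1+\gamma_n^{1/2}),\qquad\hat Q=Q+\gamma_n^{1/2}W+o_p(1+\gamma_n^{1/2}). \tag{4.6}$$

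This gives the first limit of the theorem, and the second if $\gamma=\infty$.

Let $\gamma<\infty$. Choose a finite-rank spectral projection $\Pi$ of the compact operator $Q-I$ with $\|(Q-I)(I-\Pi)\|\le\epsilon$. Since $\|\Pi W\|=o_p(1)$, the operator $\hat Q$ is within $\epsilon+o_p(1)$ of the direct sum of $Q$ on the range of $\Pi$ and $I+\gamma^{1/2}(I-\Pi)W(I-\Pi)$ on its complement. The second limit follows from (4.5).

Finally, $\hat\pi_{jk}=\hat p_j^{-1/2}\hat R_{jk}\hat p_k^{1/2}$. By (4.2) the multipliers are bounded above and below with probability tending to one, and $\hat p_j^{-1/2}R_{jk}\hat p_k^{1/2}\to\pi_{jk}$ in Hilbert–Schmidt norm. So the $\hat\pi_{jk}$ are consistent exactly when $\hat R$ is. Passing to subsequences along which $\gamma_n$ converges in $[0,\infty]$ completes the proof. □

### 4.2. Proof of Theorem 3.3

Put $\mathcal Q(g)=\langle g,\hat Qg\rangle$ and $u=g-\hat Tg=(I+\hat J)^{-1}\hat Qg$. Since $2\operatorname{Re}\langle u,(I+\hat J)u\rangle=\|u\|^2+\mathcal Q(u)$, we obtain the classical identity

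$$\mathcal Q(\hat Tg)=\mathcal Q(g)-\|g-\hat Tg\|^2. \tag{4.7}$$

The operator $\hat Q-I$ has finite rank. Let $\alpha$ be the smallest modulus of a nonzero eigenvalue of $\hat Q$. Then $\|\hat Qg\|^2\ge\alpha|\mathcal Q(g)|$, so

$$\mathcal Q(\hat Tg)\le\mathcal Q(g)-\alpha\|I+\hat J\|^{-2}|\mathcal Q(g)|. \tag{4.8}$$

If $\gamma<\gamma^*$, Theorem 3.2 puts the spectrum of $\hat Q$ in a fixed compact subset of $(0,\infty)$ with probability tending to one. Then (4.8) proves (i). If $d=2$, the spectral radius of $\hat T$ is $\|\hat J_{21}\|^2=(1-\lambda_{\min}(\hat Q))^2$, and $1-\lambda_0=\rho$. This proves (iii).

If $\gamma>\gamma^*$, then with probability tending to one some $g$ in the range of $\hat P$ has $\mathcal Q(g)<0$. Hence $\hat S$ is unbounded below. By (4.8), $|\mathcal Q(\hat T^rg)|$ grows exponentially, so the finite-rank operator $\hat T$ has an eigenvalue $\nu$ with $|\nu|>1$.

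It remains to show that the data excite this mode. Take $\psi_0\ne0$ with $\hat T^*\psi_0=\bar\nu\psi_0$, and put $\psi=(I+\hat J^*)^{-1}\psi_0$. Then $\psi$ is an eigenvector of the reverse sweep $-(I+\hat J^*)^{-1}\hat J$ with eigenvalue $\bar\nu$. Identity (4.7) for that sweep gives

$$(|\nu|^2-1)\mathcal Q(\psi)=-|1-\nu|^2\|\psi\|^2<0. \tag{4.9}$$

Write $\mathbf a=(a_j)_j$ and $\psi'=\Delta\hat P\psi$. With inner products linear in the second argument, (2.3) yields

$$\langle\psi_0,g^{[r]}\rangle=\nu\langle\psi_0,g^{[r-1]}\rangle+\frac1n\sum_iY^i\langle\psi',\mathbf a^i\rangle. \tag{4.10}$$

We claim that, with probability tending to one, the coefficients $\langle\psi',\mathbf a^i\rangle$ are not all zero. The vector $(I+\mathbb E\,\mathbf a\otimes\mathbf a)^{-1/2}\mathbf a$ has squared norm $O(h^{-1-2\beta})$ and second moment operator at most $I$. After cell averaging, the matrix Bernstein inequality [19] and (A3) give, uniformly in $g\in\mathcal H$,

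$$\Big|\frac1n\sum_i|\langle g,\mathbf a^i\rangle|^2-\mathbb E|\langle g,\mathbf a\rangle|^2\Big|\le o_p(1)\big(\mathbb E|\langle g,\mathbf a\rangle|^2+\|g\|^2\big). \tag{4.11}$$

Suppose that all the coefficients vanish, and take expectations with $\psi'$ held fixed. Then (4.11) gives $\mathbb E|\langle\psi',\mathbf a\rangle|^2\le\|\psi'\|^2$. The identity

$$\langle g,\Xi g\rangle=|\langle g,\mathbf a\rangle|^2-\sum_j|\langle g_j,a_j\rangle|^2$$

and $\|\bar R\|=O(1)$ imply $\sum_j\mathbb E|\langle\psi_j',a_j\rangle|^2\le C\|\psi'\|^2$. Now apply (4.11) to $\psi'$ and to each of its components, and use the same identity and (4.4). We obtain

$$\mathcal Q(\psi)=\|\psi\|^2+\langle\psi',\bar R\psi'\rangle+o_p(1)\|\psi\|^2\ge(\lambda_0-o_p(1))\|\psi\|^2.$$

This contradicts (4.9) and proves the claim.

Condition on all $(\mathbf X^i,\mathbf U^i)$. The $Y^i$ are then independent and have no atoms. So the last term of (4.10) almost surely differs from $(1-\nu)\langle\psi_0,g^{[0]}\rangle$, and $|\langle\psi_0,g^{[r]}\rangle|$ grows like $|\nu|^r$. □

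### 4.3. Proof of Theorem 3.5

Put $s_n=(nh^{1+2\beta})^{-1/2}$, so that $h^2=O(s_n)$. Define $\zeta\in\mathcal H$ by

$$\zeta_j=\frac1{ns_n}\sum_i\big\{\eta_j^ia_j(Z_j^i)-\mathbb E\eta_ja_j\big\}.$$

The main difficulty is that $\zeta$ and $W$ are built from the same observations. We handle it by adjoining $\zeta$ to $W$ as an extra row and column.

**LEMMA 4.4.** *We have $\|\zeta\|=O_p(1)$, and $\|M\zeta\|=o_p(1)$ for each fixed compact $M$. For $0\le t<(\gamma^*)^{1/2}$,*

$$\langle\zeta,(I+tW)^{-1}\zeta\rangle\to\Lambda(t^2)\quad\text{in probability}.$$

**PROOF.** By (4.1), $\mathbb E\|\zeta\|^2\le C\sum_j\mathbb E\eta_j^2$. Also, $\Lambda(t^2)$ is a continuous quadratic form in $(\eta_j)\in L^2(P)^d$. In view of (4.5), we may therefore assume that the $\eta_j$ are bounded. Lemma 4.1(a) then gives $\|\mathbb E\eta_ja_j\|=O(h^{-\beta})$ and $\|\mathbb E\,\zeta\otimes\zeta\|=O(h)$. The second bound implies the claim about $M\zeta$.

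Write $\Lambda=\Lambda(t^2)$ and $\Lambda[v]=\sum_j\int_0^1\tau_j\Psi(v_j)$. On $\mathbb C\oplus\mathcal H$, consider

$$\mathsf X=\begin{pmatrix}1-\Lambda&\zeta^*\\ \zeta&-tW\end{pmatrix},\qquad\mathsf A=\mathbb E\mathsf X=\operatorname{diag}(1-\Lambda,0).$$

The summands of $\zeta$ have norm $O(n^{-1/2})$, so Proposition 4.3 applies. We claim that, for fixed $\omega\ge0$ and $v$ as in Lemma 4.2,

$$\mathsf S\big(\operatorname{diag}(\omega,G(v))\big)=\operatorname{diag}\big(\Lambda[v],\,t^2B(\Gamma v)\big)+o(1). \tag{4.12}$$

With $G=G(v)$, the upper left entry is $\sum_jh\operatorname{tr}[G_jB_j(\tau_j)]+O(h)$. The lower right block is $t^2\mathcal S(G)+O(h)$. Lemmas 4.1(d) and 4.2 give their limits.

The off-diagonal block is $-t\,\mathbb E[WG\zeta]$. Up to $o(1)$, the $j$th component of $\mathbb E[WG\zeta]$ is $\sum_{k\ne j}F_ju_{jk}$, where

$$u_{jk}(z)=p_j([z])^{-1/2}\int\mathbb E(\eta_k\mid Z_j=z,Z_k=y)\,q_{jk}(z,y)\,\varphi_k(y)\,dy$$

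and $\varphi_k(y)=h^{1+2\beta}\langle a_k(y),G_ka_k(y)\rangle$ is uniformly bounded. The kernel acting on $\varphi_k$ is a fixed element of $L^1(\mathbb R^2)$. It can be approximated in $L^1$ by finite sums of products, so it defines a compact map from $L^\infty$ to $L^1$. The $u_{jk}$ are also uniformly bounded, and hence stay in a compact subset of $L^2$. Since $F_j\to0$ strongly, $F_ju_{jk}\to0$. This proves (4.12).

Let $\lambda_n'$ be the infimum in Proposition 4.3 for $\mathsf X$. Testing with $\operatorname{diag}(\omega,G(v^{t^2}))$ gives $\limsup\lambda_n'\le1+1/\omega$ for every $\omega>0$.

Suppose that $\mathsf G_n^{-1}+\mathsf A+\mathsf S(\mathsf G_n)\le(1-2\epsilon)I$ along a subsequence, with $\mathsf G_n>0$. Then $\mathsf G_n\ge\operatorname{diag}(0,I)$. Let $v^{(r)}$ be the iterates (3.2) for $t^2$. If $\mathsf G_n\ge\operatorname{diag}(0,G(v^{(r)}))$ for large $n$, then (4.12) gives

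$$0<\mathsf G_n^{-1}\le\operatorname{diag}\big(\Lambda-\Lambda[v^{(r)}]-\epsilon,\ (1-\epsilon)I-B(v^{(r+1)})\big)$$

for large $n$. Hence $\Lambda[v^{(r)}]<\Lambda-\epsilon$ and $\mathsf G_n\ge\operatorname{diag}(0,G(v^{(r+1)}))$. By induction this holds for all $r$, contradicting $\Lambda[v^{(r)}]\to\Lambda$.

Thus $\lambda_n'\to1$, and $\hat\lambda=\lambda_{\max}(\mathsf X)\to1$ in probability. By (4.5), $\|tW\|$ has a limit less than one. The eigenvalue equation for $\hat\lambda$ therefore gives

$$\hat\lambda-1+\Lambda=\langle\zeta,(\hat\lambda I+tW)^{-1}\zeta\rangle=\langle\zeta,(I+tW)^{-1}\zeta\rangle+o_p(1).\qquad\square$$

The function $t\mapsto t\langle\zeta,(I+tW)^{-1}\zeta\rangle$ has derivative $\|(I+tW)^{-1}\zeta\|^2$. On a compact subinterval of $[0,(\gamma^*)^{1/2})$, its second derivative is bounded by a constant with probability tending to one. Comparing difference quotients shows that its limit $t\Lambda(t^2)$ is differentiable and that the derivatives converge. Consequently,

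$$\|(I+\gamma^{1/2}W)^{-1}\zeta\|^2\to\Lambda(\gamma)+2\gamma\Lambda'(\gamma)\quad\text{in probability}. \tag{4.13}$$

It remains to connect this quantity with the estimator.

*Step 1: smoothing the components.* Let $\kappa_h^0$ be $\kappa_h$ without the factor $\chi$, and put

$$e_k(u)=\int_0^1f_k(x)\kappa_h^0(x,u)\,dx-\bar f_k(u).$$

On $[2h,1-2h]$ this is an ordinary convolution error. There $e_k=o(h^2)$ and $e_k''=o(1)$ uniformly, because $\int t^2L=0$.

For $u\le2h$, the second identity in (2.1) allows us to subtract from $f_k$ its tangent line at zero. The remainder is $O(h^2)$ on $[0,3h]$, and only these $x$ contribute. Since $\kappa(s,\cdot)$ is affine on $(-\infty,-1]$,

$$|e_k(u)|\le C(h^2+h|u|),\qquad|e_k''(u)|\le C\,\mathbb 1\{|u|\le2h\}.$$

The right endpoint is symmetric. Hence $\|e_k\|_{L^2[0,1]}=o(h^2)$ and $\chi e_k\to0$ in $H^2(\mathbb R)$. As $\beta\le2$,

$$f_{k,h}^\star:=\int_0^1f_k(x)\kappa_h^\star(x,\cdot)\,dx=D(\chi\bar f_k+\chi e_k)\to D(\chi\bar f_k)\quad\text{in }L^2(\mathbb R). \tag{4.14}$$

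In particular, $\int f_k\hat p_k=n^{-1}\sum_if_{k,h}^\star(Z_k^i)$ has mean $o(h^2)$ and variance $O(n^{-1})$. So $g^\circ=(\hat p_j^{1/2}f_j)_j$ satisfies $\|g^\circ-\hat Pg^\circ\|=o_p(s_n)$.

*Step 2: the residual.* Let $\hat g=(\hat p_j^{1/2}\hat f_j)_j$. From $\hat Q\hat g=\hat P\hat y$ and Step 1,

$$\hat Q(\hat g-g^\circ)=\hat P\Delta\hat\delta+o_p(s_n),$$

where

$$\hat\delta_j(x)=\frac1n\sum_ia_j(Z_j^i)(x)\Big\{Y^i-f_0-f_j(x)-\sum_{k\ne j}f_{k,h}^\star(Z_k^i)\Big\}.$$

Independence of the errors gives

$$\bar p_j(x)^{1/2}\,\mathbb E\hat\delta_j(x)=\mathbb E\Big[\kappa_h(x,X_j)\Big\{f_j(X_j)-f_j(x)-\sum_{k\ne j}e_k(X_k)\Big\}\Big].$$

The terms with $e_k$ are $o(h^2)$ uniformly. For the other term, expand $\{f_j(u)-f_j(x)\}p_j(u)$ to second order about $u=x$. The linear term integrates to zero for every $x$, by the first identity in (2.1). The quadratic term does so for $x\in[h,1-h]$, and contributes $O(h^2)$ elsewhere. Thus $\|\mathbb E\hat\delta\|=o(h^2)=o(s_n)$.

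In $\hat\delta-\mathbb E\hat\delta$, replace $f_{k,h}^\star$ by its limit and $f_j(x)$ by $f_j([Z_j^i])$. The first change has mean squared norm $o(s_n^2)$, by (4.1), (4.14) and the boundedness of $q_k$. With $u=f_j([\cdot])$, the second has mean squared norm at most

$$Cn^{-1}h^{-2\beta}\|uF_j-F_ju\|_{\rm HS}^2=o(s_n^2),$$

by Lemma 4.1(b). Hence $\hat\delta=s_n\zeta+o_p(s_n)$. By (4.4) and Lemma 4.4,

$$\hat Q(\hat g-g^\circ)=s_n\zeta+o_p(s_n).$$

*Step 3: inversion.* Put $\zeta'=(I+\gamma^{1/2}W)^{-1}\zeta=\zeta-\gamma^{1/2}W\zeta'$. Since $Q-I$ is compact, Lemmas 4.2 and 4.4 give $(Q-I)\zeta'=o_p(1)$. By (4.6), $\hat Q\zeta'=\zeta+o_p(1)$. Theorem 3.2 gives $\|\hat Q^{-1}\|=O_p(1)$, so

$$s_n^{-1}(\hat g-g^\circ)=(I+\gamma^{1/2}W)^{-1}\zeta+o_p(1).$$

Finally, $\hat p_j/p_j\to1$ uniformly in probability, because $\mu\equiv1$. The theorem follows from (4.13). □

## 5. Concluding remarks

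Under our assumptions, deconvolution SBF has three regimes. If $nh^{1+4\beta}\to\infty$, the estimated operators are consistent. If $nh^{1+4\beta}$ has a finite limit above $1/\gamma^*$, they are inconsistent but the algorithm still converges. If the limit is below $1/\gamma^*$, the criterion has no minimum, although the marginal density estimators remain consistent in the interior.

We have not decided whether the iteration converges when $\gamma=\gamma^*$, which should depend on the fluctuations of the spectral edge. For $\gamma>\gamma^*$ the backfitting equations may still have a solution. It is then a saddle point of $\hat S$, and we have not studied its accuracy. Unequal bandwidths, errors of different smoothness and supersmooth errors also lie outside our theorems.
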